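\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\fix}{Fix}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Sharp Momentum Thresholds for the Extrapolated Sequential Constraint Method over the Intersection of Fixed-Point Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The extrapolated sequential constraint method of Prangprakhon and Nimana solves a strongly monotone variational inequality over the common fixed points of cutters. Their convergence theorem assumes that the momentum parameters $\varphi_n$ tend to zero and that the operator is bounded along the iterates. We remove both assumptions without changing the method. The momentum may even tend to one. For monotone parameters with step sizes $\mu\beta_n$, strong convergence holds if $\limsup\mu\beta_n/(1-\varphi_n)^3$ is below an explicit constant and a necessary divergence condition is met. We show that the exponent and the constant are both optimal, even for bounded iterates. For bounded iterates in finite dimension the critical exponent drops to two, and we find the optimal constant there as well.

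\medskip\noindent\textbf{Keywords} Conjugate gradient direction $\cdot$ Cutter $\cdot$ Hybrid steepest descent method $\cdot$ Momentum $\cdot$ Variational inequality
\end{abstract}

\section{Introduction}

Let $\Hi$ be a real Hilbert space. Our subject is the following problem.

\begin{problem}\label{P}
Given cutters $T_1,\dots,T_m:\Hi\to\Hi$ with $C:=\bigcap_{i=1}^m\fix T_i\neq\emptyset$, and an $\eta$-strongly monotone, $\kappa$-Lipschitz operator $F:\Hi\to\Hi$, find $\bar u\in C$ such that
\[\ip{F(\bar u)}{p-\bar u}\ge0\quad\text{for all }p\in C.\]
\end{problem}

The projection onto $C$ is usually unavailable, so methods for Problem \ref{P} work with the operators $T_i$. Many of them have the form
\begin{equation}\label{scheme}
x^{n+1}=U_n(x^n+\mu\beta_nd^n),\qquad d^{n+1}=-F(x^{n+1})+\varphi_{n+1}d^n,
\end{equation}
where $U_n$ is built from the $T_i$. The choice $\varphi_n\equiv0$ gives Yamada's \emph{hybrid steepest descent method} \cite{Y01}. Its theory covers cutters and needs no boundedness assumption; see Gibali, Reich and Zalas \cite{GRZ17} and the references there. For the related Halpern iteration, rates under error bounds were recently obtained in \cite{BGBS26}.

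Iiduka and Yamada \cite{IY09} added the momentum term $\varphi_{n+1}d^n$ and obtained the \emph{hybrid conjugate gradient method}. Prangprakhon and Nimana \cite{PN20} combined this direction with the extrapolated cyclic cutter of Cegielski and Censor \cite{CC12}. The result is the \emph{extrapolated sequential constraint method with conjugate gradient direction} (ESCoM-CGD). Their main theorem gives strong convergence for cutters satisfying the demi-closedness principle, provided that $\mu<2\eta/\kappa^2$, $\beta_n\to0$, $\sum\beta_n=\infty$, and
\begin{equation}\label{old}
\varphi_n\to0,\qquad \{F(x^n)\}\text{ is bounded}.
\end{equation}
Later work includes a distributed variant \cite{PPPN23}, and an extragradient method with a direction of this type that uses metric projections and allows unbounded feasible sets \cite{ACK25}. Under \eqref{old}, the momentum is a vanishing perturbation of $-F(x^n)$. We know of no convergence theorem for \eqref{scheme} with cutters in which $\varphi_n\to1$.

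Large momentum is better understood without constraints. Attouch and Maing\'e \cite{AM11} found a sharp damping condition for the heavy-ball equation with a cocoercive operator. In the notation of \eqref{scheme}, it corresponds to a bound on $\mu\beta_n/(1-\varphi_n)^2$. For gradients and constant parameters, see \cite{LRP16,GTD23,PT26}. One might expect the same quadratic scaling for Problem \ref{P}, but in general it is not sufficient.

\begin{table}[h]
\centering\small
\caption{Conditions for strong convergence of methods of the form \eqref{scheme}. The constants $\omega,\Theta,\rho$ are defined in \eqref{Theta} and \eqref{rho}.}\label{tab}
\smallskip
\begin{tabular}{llll}
\hline
Reference & Operators & Momentum & Boundedness\\
\hline
Yamada \cite{Y01} & nonexpansive & $\varphi_n=0$ & not assumed\\
Gibali et al.\ \cite{GRZ17} & cutters & $\varphi_n=0$ & not assumed\\
Iiduka, Yamada \cite{IY09} & nonexpansive & $\varphi_n\to0$ & assumed\\
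Prangprakhon, Nimana \cite{PN20} & cutters & $\varphi_n\to0$ & assumed\\
Theorem \ref{main}(A) & cutters & includes $\limsup\varphi_n<1$ & not assumed\\
Theorem \ref{main}(B) & cutters & $\limsup\frac{\mu\beta_n}{(1-\varphi_n)^3}<\rho\Theta$ & not assumed\\
Theorem \ref{finite} & cutters on $\R^k$ & $\limsup\frac{\mu\beta_n}{(1-\varphi_n)^2}<\frac{\eta}{\omega^2}$ & assumed\\
\hline
\end{tabular}
\end{table}

Our contribution is to determine how much momentum ESCoM-CGD tolerates; see Table \ref{tab}. Theorem \ref{main} contains the theorem of \cite{PN20}, drops both conditions in \eqref{old}, and allows some summable step sizes. Theorem \ref{sharp} shows that its cubic threshold is exact, constant included. Theorem \ref{finite} shows that the quadratic scaling returns for bounded iterates in finite dimension.

Section 2 recalls the tools we need. Section 3 proves the convergence theorem and Section 4 its sharpness. Section 5 treats functional constraints in finite dimension, and Section 6 concludes.

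\section{Preliminaries}

We write $\to$ and $\rightharpoonup$ for strong and weak convergence. The assumptions on $F$ mean that
\[\ip{F(x)-F(y)}{x-y}\ge\eta\|x-y\|^2,\qquad\|F(x)-F(y)\|\le\kappa\|x-y\|\]
for all $x,y$, where $0<\eta\le\kappa$. Put
\begin{equation}\label{Theta}
\omega:=\sqrt{\kappa^2-\eta^2},\qquad \Theta:=\min_{s>\eta/\omega}\frac{s^2(1+s^2)}{2(\omega s-\eta)}.
\end{equation}
If $\omega=0$, we read $\Theta$ and $\eta/\omega^2$ as $+\infty$. If $\omega>0$, the inequality $(\omega s-2\eta)^2\ge0$ and the choice $s=2\eta/\omega$ give
\begin{equation}\label{Thetabounds}
\frac{2\eta}{\omega^2}\le\Theta\le\frac{2\eta}{\omega^2}\Big(1+\frac{4\eta^2}{\omega^2}\Big).
\end{equation}

An operator $U$ with $\fix U\ne\emptyset$ is a \emph{cutter} if $\ip{x-Ux}{p-Ux}\le0$ for all $x\in\Hi$ and $p\in\fix U$. Its fixed-point set is closed and convex, so Problem \ref{P} has a unique solution $\bar u$. Expanding the square shows that, for $p\in\fix U$ and $\lambda>0$,
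\begin{equation}\label{relax}
\|x+\lambda(Ux-x)-p\|^2\le\|x-p\|^2-\lambda(2-\lambda)\|Ux-x\|^2.
\end{equation}
The operator $U$ satisfies the \emph{demi-closedness (DC) principle} if $p^n\rightharpoonup p$ and $Up^n-p^n\to0$ imply $Up=p$.

Let $S_0:=Id$, $S_i:=T_i\cdots T_1$ and $T:=S_m$. Define
\[\sigma(x):=\frac{\sum_{i=1}^m\ip{Tx-S_{i-1}x}{S_ix-S_{i-1}x}}{\|Tx-x\|^2}\quad(x\notin C),\qquad\sigma(x):=1\quad(x\in C),\]
and $T_\sigma x:=x+\sigma(x)(Tx-x)$.

\begin{lemma}[{\cite{CC12}, \cite[Section 4.10]{C12}}]\label{CC}
The operator $T_\sigma$ is a cutter with $\fix T_\sigma=\fix T=C$. For $x\notin C$,
\[\sigma(x)\ge\frac{\sum_{i=1}^m\|S_ix-S_{i-1}x\|^2}{2\|Tx-x\|^2}\ge\frac1{2m}.\]
\end{lemma}

\begin{lemma}[{\cite[Lemma 2.5]{X02}}]\label{Xu}
Let $a_n\ge0$ satisfy $a_{n+1}\le(1-\alpha_n)a_n+\alpha_nb_n+s_n$, where $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$, $\limsup b_n\le0$, $s_n\ge0$ and $\sum s_n<\infty$. Then $a_n\to0$.
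\end{lemma}

The letters $M$ and $\delta$ denote large and small positive constants. They do not depend on $n$ and may change from line to line.

\section{Algorithm and Convergence Results}

We first state the method of \cite{PN20}, with no upper bound on $\mu$.

\begin{algorithm}[ESCoM-CGD]\label{alg}
Take $\mu>0$, $\beta_n>0$, $\varphi_n\ge0$, and $\lambda_n$ with $0<\inf\lambda_n\le\sup\lambda_n<2$. Choose $x^1\in\Hi$ and put $d^1:=-F(x^1)$. For $n\ge1$, compute
\begin{align*}
y^n&:=x^n+\mu\beta_nd^n,\\
x^{n+1}&:=T_m\big(y^n+\lambda_n\sigma(y^n)(Ty^n-y^n)\big),\\
d^{n+1}&:=-F(x^{n+1})+\varphi_{n+1}d^n.
\end{align*}
\end{algorithm}

We associate with the parameters the quantities
\begin{equation}\label{rho}
\rho:=1-\tfrac12\sup_n\lambda_n\in(0,1),\qquad\gamma_n:=\mu\beta_n,\qquad\eps_n:=1-\varphi_n,
\end{equation}
\[W_1:=1,\qquad W_{n+1}:=1+\varphi_{n+1}W_n,\qquad\overline W_n:=\max_{j\le n}W_j.\]
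The number $W_n\ge1$ measures the length of the memory. The vector $v^n:=-d^n/W_n$ satisfies
\begin{equation}\label{avg}
v^{n+1}=v^n+W_{n+1}^{-1}\big(F(x^{n+1})-v^n\big),\qquad y^n=x^n-\gamma_nW_nv^n,
\end{equation}
so it is a convex combination of $F(x^1),\dots,F(x^n)$. We also write
\[g:=F(\bar u),\qquad z^n:=x^n-\bar u,\qquad e^n:=v^n-F(x^n),\qquad\Delta_n:=\|x^{n+1}-x^n\|,\]
\[D_n:=\|y^n-\bar u\|^2-\|x^{n+1}-\bar u\|^2,\qquad R_n:=\sum_{i=1}^m\|S_iy^n-S_{i-1}y^n\|^2.\]

The next lemma contains everything we use about the constraints. The bound by $R_n$ and part (iii) follow the arguments of \cite{PN20}.

\begin{lemma}\label{step}
\begin{itemize}
\item[(i)] There is $\delta>0$ such that, for all $n$ and all $p\in C$,
\[\|y^n-p\|^2-\|x^{n+1}-p\|^2\ge\max\{\rho\|x^{n+1}-y^n\|^2,\ \delta R_n\}.\]
\item[(ii)] For each $\rho'\in(0,\rho)$ there are $\delta,M>0$ with $\rho'\Delta_n^2\le(1-\delta)D_n+M\|y^n-x^n\|^2$.
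\item[(iii)] If each $T_i$ satisfies the DC principle, $y^{n_j}\rightharpoonup p$ and $R_{n_j}\to0$, then $p\in C$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\hat y^n:=y^n+\lambda_n(T_\sigma y^n-y^n)$. By \eqref{relax} for $T_\sigma$ and for $T_m$, the left side in (i) is at least
\[\frac{2-\lambda_n}{\lambda_n}\|\hat y^n-y^n\|^2+\|x^{n+1}-\hat y^n\|^2.\]
By the Cauchy--Schwarz inequality, this sum is at least $\frac{2-\lambda_n}2\|x^{n+1}-y^n\|^2$. By Lemma \ref{CC}, its first term is at least $\lambda_n(2-\lambda_n)R_n/(4m)$. This proves (i).

Part (ii) follows from $\Delta_n\le\sqrt{D_n/\rho}+\|y^n-x^n\|$ and Young's inequality. In (iii), for each $i$ we have $S_{i-1}y^{n_j}\rightharpoonup p$ and $(T_i-Id)S_{i-1}y^{n_j}\to0$, so $T_ip=p$.
\end{proof}

We now reduce both boundedness and convergence to a single inequality.

\begin{lemma}\label{criterion}
Let each $T_i$ satisfy the DC principle. Let $h_n\ge\gamma_nW_n$ satisfy $h_n\to0$ and $\sum h_n=\infty$, and let $s_n\ge0$ be summable. Suppose that, for some $\delta>0$ and all large $n$, numbers $V_n\ge\frac12\|z^n\|^2$ satisfy
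\begin{equation}\label{key}
V_{n+1}\le(1-\delta h_n)V_n-2h_n\ip g{z^n}-\delta D_n+o(h_n)+s_n(1+V_n).
\end{equation}
Then $x^n\to\bar u$.
\end{lemma}

\begin{proof}
Since $2|\ip g{z^n}|\le\frac\delta2V_n+\frac4\delta\|g\|^2$, there is a fixed $M$ such that, for large $n$,
\[V_{n+1}\le(1-\tfrac\delta2h_n)V_n+\tfrac\delta2h_nM+s_n(1+V_n).\]
Hence $1+\max\{V_{n+1},M\}\le(1+s_n)(1+\max\{V_n,M\})$, and $\{V_n\}$ is bounded. So are $\{x^n\}$, $\{F(x^n)\}$ and $\{v^n\}$. By \eqref{avg}, $y^n-x^n\to0$.

Let $b_n:=-2\ip g{z^n}-\delta D_n/h_n$, and suppose that $b_{n_j}\ge b>0$ along a subsequence. Then $D_{n_j}=O(h_{n_j})$, so $R_{n_j}\to0$. We may assume that $x^{n_j}\rightharpoonup p$. Lemma \ref{step}(iii) gives $p\in C$, and therefore $b\le-2\ip g{p-\bar u}\le0$, a contradiction. Thus $\limsup b_n\le0$. Lemma \ref{Xu}, applied to \eqref{key} with $\alpha_n=\delta h_n$, gives $V_n\to0$.
\end{proof}

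The constant $\Theta$ enters through the following algebraic lemma. The general idea of seeking a quadratic certificate from quadratic constraints on $F$ comes from control theory; see \cite{LRP16}. For a quadratic form $Q$ on $\Hi\times\Hi$ and vectors $z,w,\xi,f$, put
\[\mathcal L_Q:=\frac{d}{dt}\Big|_{t=0}Q\big(z+t\xi,\ w+t(f-w)\big)-2\ip wz.\]

\begin{lemma}\label{form}
For every $K>1/\Theta$ there are $\delta>0$ and a form $Q(z,w)=P\|w-Bz\|^2+E\|z\|^2$, with $P>0$ and $B,E\in\R$, such that
\[\mathcal L_Q\le K\|\xi\|^2-\delta(\|z\|^2+\|w\|^2)\]
for all $z,w,\xi,f\in\Hi$ with $\ip fz\ge\eta\|z\|^2$ and $\|f\|\le\kappa\|z\|$.
\end{lemma}

\begin{proof}
If $\omega=0$, increase $\kappa$ slightly; by \eqref{Thetabounds} we still have $K>1/\Theta$. So assume $\omega>0$. Multiplying $f,w,\eta,\kappa,K$ by $\Theta$ reduces the claim to the case $\Theta=1<K$. Indeed, a form $\tilde Q$ for the scaled data gives the form $\Theta^{-1}\tilde Q(z,\Theta w)$ for the original data. For every $A\ge0$,
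\begin{equation}\label{disc}
\|f-Az\|^2\le(\kappa^2-2A\eta+A^2)\|z\|^2=\big(\omega^2+(A-\eta)^2\big)\|z\|^2.
\end{equation}

We first find a form with the exact constant. A minimizer $s$ in \eqref{Theta} is a double zero of $s^4+s^2-2\omega s+2\eta$. Hence
\[\omega=s(1+2s^2),\qquad\eta=\tfrac12s^2(1+3s^2).\]
Put $B_1:=1+s^2$ and $A:=B_1(3B_1-1)/2$. Then $A-\eta=2B_1-1$, and \eqref{disc} becomes
\[\|f-Az\|\le(2B_1-1)\sqrt{B_1}\,\|z\|.\]
Let $Q_1:=A^{-1}\|w-B_1z\|^2-\|z\|^2$ and $p:=B_1(w-B_1z)/A$. Differentiation gives
\[\mathcal L_{Q_1}=\frac2{B_1}\ip p{f-Az}-\frac{2A}{B_1^2}\|p\|^2-2\ip pz-2B_1\|z\|^2-2\ip{p+z}\xi.\]
We use $-2\ip{p+z}\xi\le\|p+z\|^2+\|\xi\|^2$ and $2A/B_1^2-1=(2B_1-1)/B_1$ to obtain
\[\mathcal L_{Q_1}\le\|\xi\|^2-(2B_1-1)\Big(\frac{\|p\|}{\sqrt{B_1}}-\|z\|\Big)^2\le\|\xi\|^2.\]

We next find a form with strict decrease. Take $B_0>\kappa^2/(4\eta)$, $Q_0:=B_0^{-1}\|w-B_0z\|^2$ and $p_0:=w-B_0z$. Then
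\[\mathcal L_{Q_0}=\frac2{B_0}\Big(\ip{p_0}{f-2B_0z}-\|p_0\|^2-B_0^2\|z\|^2\Big)-2\ip{p_0}\xi.\]
By \eqref{disc}, $\|f-2B_0z\|\le r_0\|z\|$ for some $r_0<2B_0$. The bracket is therefore bounded above by a negative definite form in $(\|p_0\|,\|z\|)$. Young's inequality gives $\mathcal L_{Q_0}\le K_0\|\xi\|^2-\delta_0(\|z\|^2+\|w\|^2)$ for some $K_0,\delta_0>0$.

Finally, let $Q:=(1-t)Q_1+tQ_0$, where $t\in(0,1)$ is so small that $1-t+tK_0\le K$. Then $\mathcal L_Q=(1-t)\mathcal L_{Q_1}+t\mathcal L_{Q_0}$ obeys the required bound. The coefficient of $\|w\|^2$ in $Q$ is positive, so completing the square puts $Q$ in the stated form.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $\{x^n\}$ be generated by Algorithm \ref{alg}, and let each $T_i$ satisfy the DC principle. Suppose that $\beta_n\to0$, that $\sum\beta_nW_n=\infty$, and that one of the following conditions holds:
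\begin{itemize}
\item[(A)] $\displaystyle\limsup_{n\to\infty}\mu\beta_nW_n^2\,\overline W_n<2\rho\eta/\kappa^2$;
\item[(B)] $\{\beta_n\}$ is nonincreasing, $\{\varphi_n\}\subset[0,1)$ is nondecreasing, and
\[\limsup_{n\to\infty}\frac{\mu\beta_n}{(1-\varphi_n)^3}<\rho\,\Theta.\]
\end{itemize}
Then $\{x^n\}$ converges strongly to the solution $\bar u$ of Problem \ref{P}.
\end{theorem}

\begin{proof}
In each case we verify \eqref{key}. All estimates are for large $n$.

\medskip\noindent\textbf{Case (A).}
Choose $c$ and $a$ such that $\gamma_nW_n^2\overline W_n\le c$ eventually and
\[\frac c{2\eta}<a<\frac\rho{\kappa^2}.\]
Put $h_n:=\gamma_nW_n$. Then $h_n^3\le c\gamma_n^2\to0$. By \eqref{avg} and strong monotonicity,
\begin{equation}\label{basic}
\|z^{n+1}\|^2\le(1-2\eta h_n)\|z^n\|^2-2h_n\ip g{z^n}+2h_n\|e^n\|\|z^n\|+h_n^2\|v^n\|^2-D_n.
\end{equation}

With $t:=1/W_{n+1}\in(0,1]$, formula \eqref{avg} also gives $\|e^{n+1}\|\le(1-t)(\|e^n\|+\kappa\Delta_n)$. The Cauchy--Schwarz inequality and $(1-t)^2(1+t)^2\le1$ yield
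\[(1+t)\|e^{n+1}\|^2\le\|e^n\|^2+\kappa^2W_{n+1}\Delta_n^2.\]
Set $G_n:=(1+1/W_n)\|e^n\|^2/\overline W_n$. Dividing by $\overline W_{n+1}=\max\{\overline W_n,W_{n+1}\}$, we get
\begin{equation}\label{track}
G_{n+1}\le G_n-\frac{\|e^n\|^2}{W_n\overline W_n}+\kappa^2\Delta_n^2\le G_n-\frac{h_n}c\|e^n\|^2+\kappa^2\Delta_n^2.
\end{equation}

Let $V_n:=\|z^n\|^2+aG_n$. Combining \eqref{basic}, \eqref{track} and Lemma \ref{step}(ii) with $\rho'=a\kappa^2$ gives
\begin{align*}
V_{n+1}\le V_n&-h_n\Big(2\eta\|z^n\|^2-2\|z^n\|\|e^n\|+\frac ac\|e^n\|^2\Big)\\
&-2h_n\ip g{z^n}-\delta D_n+Mh_n^2\|v^n\|^2.
\end{align*}
The form in parentheses is positive definite, because $2\eta a>c$. Moreover,
\[\|v^n\|^2\le M(1+\|z^n\|^2+\|e^n\|^2),\qquad V_n\le\|z^n\|^2+2a\|e^n\|^2.\]
Since $h_n\to0$, inequality \eqref{key} holds with $s_n=0$.

\medskip\noindent\textbf{Case (B).}
If $\lim\varphi_n<1$, then $\{W_n\}$ is bounded and (A) holds. So assume $\eps_n\downarrow0$. By induction, $W_n\le1/\eps_n$. Choose $c>0$ and $K$ such that $\gamma_n\le c\eps_n^3$ eventually and $1/\Theta<K<\rho/c$. Let $Q$ be given by Lemma \ref{form}, and put
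\[h_n:=\gamma_n/\eps_n\le c\eps_n^2,\qquad q_n:=\gamma_n/\eps_n^2\le c\eps_n.\]
Then $h_n\ge\gamma_nW_n$, $h_n\to0$ and $\sum h_n=\infty$. Define
\[w^n:=-\eps_nd^{n-1}-g,\quad\hat w^n:=-\eps_nd^n-g,\quad f^n:=F(x^n)-g,\quad\xi^n:=(z^{n+1}-z^n)/\eps_n.\]
The algorithm gives
\[\hat w^n=w^n+\eps_n(f^n-w^n),\qquad y^n=x^n-h_n(\hat w^n+g).\]
Finally, set
\[V_n:=\|z^n\|^2+q_nQ(z^n,w^n),\qquad\hat V_n:=\|z^{n+1}\|^2+q_nQ(z^{n+1},\hat w^n),\]
and $N_n:=\|z^n\|^2+\|w^n\|^2$. As $q_n\to0$, we have $\frac12\|z^n\|^2\le V_n\le2N_n$.

We first compare $\hat V_n$ with $V_n$. Let $\mathcal L_Q$ be evaluated at $(z^n,w^n,\xi^n,f^n)$. Expanding the squares and using $q_n\eps_n=h_n$ gives the identity
\begin{align*}
\hat V_n-V_n={}&h_n\mathcal L_Q-2h_n\ip g{z^n}-D_n\\
&-2h_n\eps_n\ip{f^n-w^n}{z^n}+h_n^2\|\hat w^n+g\|^2+h_n\eps_nQ(\xi^n,f^n-w^n).
\end{align*}
The second line is at most $Mh_n\eps_n(1+N_n+\|\xi^n\|^2)$. Also $h_n\|\xi^n\|^2\le c\Delta_n^2$. By Lemma \ref{form},
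\[\hat V_n-V_n\le-\delta h_nN_n-2h_n\ip g{z^n}-D_n+c(K+M\eps_n)\Delta_n^2+Mh_n\eps_n(1+N_n).\]
Apply Lemma \ref{step}(ii) with some $\rho'\in(cK,\rho)$, and note that $\|y^n-x^n\|^2\le Mh_n^2(1+N_n)$. After decreasing $\delta$, we obtain
\begin{equation}\label{frozen}
\hat V_n\le(1-\delta h_n)V_n-2h_n\ip g{z^n}-\delta D_n+Mh_n\eps_n.
\end{equation}
By Young's inequality, this also gives $\hat V_n\le V_n+1$.

It remains to compare $V_{n+1}$ with $\hat V_n$. With $z:=z^{n+1}$,
\begin{align*}
\hat V_n&=(1+Eq_n)\|z\|^2+P\gamma_n\|d^n+(g+Bz)/\eps_n\|^2,\\
V_{n+1}&=(1+Eq_{n+1})\|z\|^2+P\gamma_{n+1}\|d^n+(g+Bz)/\eps_{n+1}\|^2.
\end{align*}
The nonnegative numbers
\[t_n:=\sqrt{\gamma_{n+1}}\Big(\frac1{\eps_{n+1}}-\frac1{\eps_n}\Big)\le\sqrt c\,\frac{\eps_n-\eps_{n+1}}{\sqrt{\eps_n}}\le2\sqrt c\,\big(\sqrt{\eps_n}-\sqrt{\eps_{n+1}}\big)\]
are summable. Since $\gamma_{n+1}\le\gamma_n$, we have
\[\sqrt{\gamma_{n+1}}\,\Big\|d^n+\frac{g+Bz}{\eps_{n+1}}\Big\|\le\sqrt{\gamma_n}\,\Big\|d^n+\frac{g+Bz}{\eps_n}\Big\|+t_n\|g+Bz\|\]
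and $\sqrt{q_{n+1}}\le\sqrt{q_n}+t_n$. By the last inequality, the bounded sequence $\{\sqrt{q_n}\}$ has bounded variation, and hence so does $\{q_n\}$. Squaring the preceding display and using $1+Eq_n\ge\frac12$, we find
\[V_{n+1}\le\hat V_n+M(t_n+|q_{n+1}-q_n|)(1+\hat V_n).\]
Together with \eqref{frozen} and $\hat V_n\le V_n+1$, this is \eqref{key} with summable $s_n$. Lemma \ref{criterion} finishes the proof in both cases.
\end{proof}

\begin{remark}
\begin{itemize}
\item[(i)] If $\limsup\varphi_n<1$, then $\{W_n\}$ is bounded and (A) follows from $\beta_n\to0$. In that case $\beta_n\to0$ and $\sum\beta_n=\infty$ suffice, for every $\mu>0$. This already contains the main theorem of \cite{PN20}, without its boundedness hypothesis.
\item[(ii)] Condition (A) needs no monotonicity, and it permits restarts $\varphi_n=0$. By \eqref{Thetabounds}, the ratio of the constants in (A) and (B) tends to $1$ as $\kappa/\eta\to\infty$.
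\item[(iii)] The constraints enter only through Lemma \ref{step}. The theorem therefore also holds for \eqref{scheme} with $U_n\equiv U$ and $C=\fix U\neq\emptyset$, if $U$ satisfies the DC principle and $\|Ux-p\|^2\le\|x-p\|^2-\rho\|Ux-x\|^2$ for all $x\in\Hi$, $p\in C$. One takes $R_n=\|Uy^n-y^n\|^2$.
\end{itemize}
\end{remark}

\section{Sharpness of the Convergence Conditions}

In this section $\eta<\kappa$. We begin with the divergence condition.

\begin{proposition}\label{necessary}
If $\sum\beta_nW_n<\infty$, then Algorithm \ref{alg} fails to converge to $\bar u$ for some instance with $\Hi=\R$ and $T_i=Id$.
\end{proposition}

\begin{proof}
For $F(x)=ax$ and $x^1=1$ we have $x^n=p_n(a)$, where $p_n$ is a polynomial with $p_n(0)=1$. For all complex $a$,
\[|p_{n+1}(a)-p_n(a)|\le|a|\gamma_nW_n\max_{j\le n}|p_j(a)|.\]
Hence $|p_n(a)|\le\exp(|a|\sum_j\gamma_jW_j)$, and $p_n$ converges locally uniformly to an entire function $p$ with $p(0)=1$. Choose $a\in[\eta,\kappa]$ with $p(a)\ne0$. Then $x^n\to p(a)\neq0=\bar u$.
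\end{proof}

We call the parameters \emph{regular} if
\[\varphi_n\in(0,1),\qquad\eps_n\to0,\qquad\frac{\beta_{n+1}}{\beta_n}=1+o(\eps_n),\qquad\frac{\eps_{n+1}}{\eps_n}=1+o(\eps_n).\]
Then $1/\eps_{n+1}-1/\eps_n\to0$, so $\sum\eps_n=\infty$. The standard example is
\begin{equation}\label{power}
\beta_n=(n+1)^{-b},\qquad\varphi_n=1-(n+1)^{-a},\qquad0<a<1,\quad b>0.
\end{equation}

\begin{lemma}\label{filter}
Let the parameters be regular. Let $a_n,k_n$ be continuous complex functions on a compact set, with $|1-a_n|=\varphi_n$, $k_n=1+(1-a_n)k_{n-1}$, and $a_n/a_{n-1}=1+o(\eps_n)$ uniformly. Then $a_nk_n\to1$ uniformly. In particular, $\eps_nW_n\to1$.
\end{lemma}

\begin{proof}
We have $a_nk_n-1=(1-a_n)(a_nk_{n-1}-1)$. So $r_n:=\sup|a_nk_n-1|$ satisfies $r_n\le(1-\eps_n/2)r_{n-1}+o(\eps_n)$ for large $n$, and Lemma \ref{Xu} applies. For the last claim, take $a_n=\eps_n$ and $k_n=W_n$.
\end{proof}

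The next theorem shows that all regular parameters above the threshold in (B) fail. The idea is that a cutter can turn the iterate through a small angle $\theta$ while shortening it only by order $\theta^2$. When $\theta$ is of order $\eps_n$, the delayed direction can push outward by order $\gamma_n/\eps_n$. The two effects balance when $\gamma_n$ is of order $\eps_n^3$. Rotating trajectories are also used in the unconstrained counterexamples of \cite{AM11,GTD23,PT26}; here the cutter drives the rotation.

\begin{theorem}\label{sharp}
Let $\lambda_n\equiv\lambda\in(0,2)$, and let the parameters be regular, with $\beta_n\to0$ and
\[\liminf_{n\to\infty}\frac{\mu\beta_n}{(1-\varphi_n)^3}>\rho\,\Theta.\]
Then there is an instance of Problem \ref{P} in a separable Hilbert space, with $m=1$, such that:
\begin{itemize}
\item[(i)] $F$ is linear, and $T_1$ is a continuous cutter satisfying the DC principle, with $\fix T_1=\{0\}$;
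\item[(ii)] for some $x^1$ and $r>0$, the iterates of Algorithm \ref{alg} satisfy $\|x^n-\bar u\|=r$ for all $n\ge2$.
\end{itemize}
\end{theorem}

\begin{proof}
We prescribe a trajectory and then construct a cutter that produces it.

\medskip\noindent\textbf{Step 1: the trajectory.}
Choose $c>\rho\Theta$ with $\gamma_n\ge c\eps_n^3$ eventually. Put $\theta_n:=(\gamma_n/c)^{1/3}$ and $\psi_n:=\theta_1+\dots+\theta_n$. Then $\theta_n\to0$, $\theta_n\ge\eps_n$ eventually, and $\psi_n\to\infty$. By \eqref{Theta}, there is a compact interval $J\subset(\eta/\omega,\infty)$ of positive length on which
\begin{equation}\label{gain}
c\,\frac{\omega s-\eta}{1+s^2}>\frac{\rho s^2}2.
\end{equation}
Give $J$ the normalized Lebesgue measure, and regard $\Hi:=\CC\oplus L^2(J;\CC)$ as a real Hilbert space. Let $F(x):=\zeta x$ with $\zeta:=\eta-i\omega$. This operator is $\eta$-strongly monotone and $\kappa$-Lipschitz.

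Define unit vectors $u^1:=(1,0)$ and $u^n:=(0,\,s\mapsto e^{is\psi_n})$ for $n\ge2$. They are linearly independent over $\CC$, and $u^{n+1}-u^n\to0$. By the Riemann--Lebesgue lemma, $u^n\rightharpoonup0$.

For $r>0$ to be chosen, set $x^1:=u^1$ and $x^n:=ru^n$ for $n\ge2$. Define $d^n$ and $y^n$ from these points by the formulas of Algorithm \ref{alg}. Then $y^1=(1-\gamma_1\zeta)u^1$ and
\begin{equation}\label{yn}
y^n=-\gamma_n\varphi_2\cdots\varphi_n\,\zeta u^1+r(1-\gamma_n\zeta k_n)u^n\qquad(n\ge2),
\end{equation}
where $k_1:=0$ and $k_n(s):=1+\varphi_ne^{-is\theta_n}k_{n-1}(s)$.

\medskip\noindent\textbf{Step 2: the choice of $r$.}
We claim that, for small $r$,
\begin{equation}\label{reach}
L_n:=\rho\ip{y^n}{u^{n+1}}+(1-\rho)\|y^n\|\ge r\qquad\text{for all }n\ge1.
\end{equation}
The estimates below are uniform in $s\in J$ and do not involve $r$. Let
\[a_n(s):=1-\varphi_ne^{-is\theta_n}=\eps_n+is\theta_n+O(\theta_n^2).\]
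Then $|a_n|\ge\delta\theta_n$ for large $n$, and regularity gives $|a_n-a_{n-1}|=o(\eps_n\theta_n)$. By Lemma \ref{filter}, $k_n=(1+o(1))/(\eps_n+is\theta_n)$. Hence $\gamma_nk_n=O(\theta_n^2)$ and
\[-\re(\gamma_n\zeta k_n)=c\theta_n^2\,\frac{\omega s-\eta\eps_n/\theta_n}{s^2+(\eps_n/\theta_n)^2}+o(\theta_n^2)\ge c\theta_n^2\,\frac{\omega s-\eta}{1+s^2}+o(\theta_n^2).\]
Using $\|y^n\|\ge\ip{y^n}{u^n}$ and \eqref{yn}, we obtain
\begin{align*}
\frac{L_n}r&\ge\int_J\re\Big[(1-\gamma_n\zeta k_n)\big(1-\rho+\rho e^{-is\theta_{n+1}}\big)\Big]\\
&\ge1+\theta_n^2\int_J\Big(c\,\frac{\omega s-\eta}{1+s^2}-\frac{\rho s^2}2\Big)+o(\theta_n^2).
\end{align*}
By \eqref{gain}, $L_n\ge r$ for all $n\ge N$, where $N$ does not depend on $r$. For each $n<N$, the vector $y^n$ tends to a nonzero multiple of $u^1$ as $r\to0$, so $L_n$ has a positive limit. This proves \eqref{reach}, and we fix such an $r$.

\medskip\noindent\textbf{Step 3: the cutter.}
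Put
\[t^n:=\tfrac12\big(y^n+\|y^n\|u^{n+1}\big),\qquad\hat y^n:=y^n+\lambda(t^n-y^n)=\rho y^n+(1-\rho)\|y^n\|u^{n+1}.\]
List the points $y^1,\hat y^1,y^2,\hat y^2,\dots$ as $p_1,p_2,\dots$, and their intended images $t^1,x^2,t^2,x^3,\dots$ as $p_1^+,p_2^+,\dots$. We have
\[\ip{y^n-t^n}{t^n}=0,\qquad\ip{\hat y^n-x^{n+1}}{x^{n+1}}=r(L_n-r)\ge0.\]
Therefore $\|2p_j^+-p_j\|\le\|p_j\|$ for every $j$.

Expand these points in $u^1,u^2,\dots$ with constant complex coefficients. The last nonzero coefficient of $y^n$ is that of $u^n$, and it is a positive multiple of $1-\gamma_n\zeta\notin\R$. The last nonzero coefficient of $\hat y^n$ is that of $u^{n+1}$, and it is positive. So the $p_j$ are distinct and nonzero. Also $p_j^+\ne p_j$: the vector $u^{n+1}$ occurs in $t^n$ but not in $y^n$, and $u^n$ occurs in $\hat y^n$ but not in $x^{n+1}$.

By \eqref{yn}, $y^n-ru^n\to0$, and then $\hat y^n-ru^n\to0$. Thus $p_j\rightharpoonup0$ and $\|p_j\|\to r$, so $\{p_j\}$ has no strong cluster point. We can therefore choose pairwise disjoint closed balls $\mathcal B_j$ that avoid $0$, with centres $p_j$ and positive radii $\ell_j\to0$. This family is locally finite. Define
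\[T_1x:=\frac12\Big(1-\frac{\|x-p_j\|}{\ell_j}\Big)\Big(x+\|x\|\,\frac{2p_j^+-p_j}{\|p_j\|}\Big)\quad\text{for }x\in\mathcal B_j,\]
and $T_1x:=0$ outside the balls. Then $T_1$ is continuous and $T_1p_j=p_j^+$. The point $T_1x$ always lies in the closed ball with centre $x/2$ and radius $\|x\|/2$. Equivalently, $\ip{x-T_1x}{0-T_1x}\le0$.

On $\mathcal B_j$ we have $\|x-T_1x\|\ge\|x\|-\|T_1x\|\ge\|x\|\|x-p_j\|/\ell_j$. Since $T_1$ is continuous and $T_1p_j\ne p_j$, it follows that
\[\inf_{x\in\mathcal B_j}\|x-T_1x\|>0\qquad\text{for each }j.\]
Hence $\fix T_1=\{0\}$, $T_1$ is a cutter, and $\bar u=0$.

To check the DC principle, let $\xi^l-T_1\xi^l\to0$. Each ball contains only finitely many terms $\xi^l$. The terms outside all balls tend to $0$ strongly. The remaining terms tend to $0$ weakly, because $p_j\rightharpoonup0$ and $\ell_j\to0$. So $\xi^l\rightharpoonup0\in\fix T_1$.

Finally, $\sigma\equiv1$ when $m=1$, and $T_1(y^n+\lambda(T_1y^n-y^n))=T_1\hat y^n=x^{n+1}$. By induction, Algorithm \ref{alg} generates the prescribed trajectory.
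\end{proof}

Placing identity operators before $T_1$ gives the same example for any $m$. The sequence $\{F(x^n)\}$ in the example is bounded, so restoring the boundedness hypothesis of \cite{PN20} would not raise the threshold.

\begin{corollary}\label{phase}
Let $\eta<\kappa$ and $\lambda_n\equiv\lambda\in(0,2)$, and let the parameters be given by \eqref{power}. Exclude the case in which both $b=3a$ and $\mu=\rho\Theta$. Then Algorithm \ref{alg} converges strongly to $\bar u$, for every starting point and every instance of Problem \ref{P} whose cutters satisfy the DC principle, if and only if
\[3a<b\le1+a,\qquad\text{or}\qquad3a=b\le1+a\ \text{ and }\ \mu<\rho\Theta.\]
\end{corollary}

\begin{proof}
By Lemma \ref{filter}, $\sum\beta_nW_n=\infty$ exactly when $b\le1+a$. Moreover, $\gamma_n/\eps_n^3=\mu(n+1)^{3a-b}$. Apply Theorem \ref{main}(B), Proposition \ref{necessary} and Theorem \ref{sharp}.
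\end{proof}

\section{Variational Inequality Problem with Functional Constraints}

Suppose that $\Hi=\R^k$ and
\[C=\{x\in C_m: c_i(x)\le0,\ i=1,\dots,m-1\}\neq\emptyset,\]
where the $c_i:\R^k\to\R$ are convex and $C_m$ is compact and convex. As in \cite[Section 4]{PN20}, let $T_i$ be a subgradient projection for $c_i$ when $i<m$, and let $T_m:=\proj_{C_m}$. These operators are cutters and satisfy the DC principle \cite[Theorem 2.2.21, Corollary 4.2.6, Theorem 4.2.7]{C12}. The iterates are bounded, since $x^n\in C_m$ for $n\ge2$.

In this setting more momentum is allowed. The proof uses the limiting-trajectory method of stochastic approximation; see \cite{BHS05}.

\begin{theorem}\label{finite}
Let the parameters be regular.
\begin{itemize}
\item[(i)] Suppose that $\Hi=\R^k$, each $T_i$ satisfies the DC principle, and $\{x^n\}$ is bounded. If $\sum\beta_nW_n=\infty$ and
\[\limsup_{n\to\infty}\frac{\mu\beta_n}{(1-\varphi_n)^2}<\frac\eta{\omega^2},\]
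then $x^n\to\bar u$.
\item[(ii)] Suppose that $\omega>0$, $\lambda_n\equiv1$ and $\mu\beta_n/(1-\varphi_n)^2\to q\in(\eta/\omega^2,\infty)$. Then $x^n\not\to\bar u$ for an instance in which $m=1$, $F$ is linear, and $T_1$ is the projection onto the unit disc of $\R^2$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Put $h_n:=\gamma_nW_n$ and $q_n:=\gamma_n/\eps_n^2$. The sequences $\{q_n\}$ and $\{v^n\}$ are bounded. By regularity and Lemma \ref{filter},
\begin{equation}\label{scales}
h_n=(1+o(1))q_n\eps_n,\qquad W_{n+1}^{-1}=(1+o(1))\eps_n,\qquad q_{n+1}/q_n=1+o(\eps_n).
\end{equation}
It suffices to prove that $e^n\to0$. Indeed, \eqref{basic} holds for all parameters, and it then gives \eqref{key} with $V_n=\|z^n\|^2$.

\medskip\noindent\textbf{Step 1: feasibility.}
Let $\alpha_n:=\dist(x^n,C)^2$. Lemma \ref{step}(i) with $p=\proj_Cx^n$ gives $\alpha_{n+1}\le\alpha_n+Mh_n-\delta R_n$. Fix $t>0$. By compactness and Lemma \ref{step}(iii), $R_n$ is bounded away from zero on the large indices with $\alpha_n\ge t$. At those indices $\alpha_n$ drops by at least a fixed amount. At the other large indices $\alpha_{n+1}\le2t$. Hence $\limsup\alpha_n\le2t$, and so $\alpha_n\to0$.

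\medskip\noindent\textbf{Step 2: limiting trajectories.}
Let $\tau_n:=\sum_{j<n}\eps_j$. Lemma \ref{step}(i) with $p=\proj_Cx^n$, together with \eqref{avg}, gives for $l\ge n$
\[\|x^l-x^n\|\le2\sqrt{\alpha_n}+M(\tau_l-\tau_n),\qquad\|v^l-v^n\|\le M(\tau_l-\tau_n).\]
Let $X(t):=(x^n,v^n)$ for $t\in[\tau_n,\tau_{n+1})$, and take any $n_j\to\infty$. By the Arzel\`a--Ascoli argument, a subsequence of $X(\tau_{n_j}+\cdot)$ converges locally uniformly to a bounded Lipschitz curve $(x,v):\R\to C\times\R^k$. We may also assume that $q_{n_j}\to q<\eta/\omega^2$. By \eqref{scales}, $q_n\to q$ uniformly over the indices $n$ for which $|\tau_n-\tau_{n_j}|$ is at most a given constant.

For $p\in C$ we have
\[\|x^{n+1}-p\|^2\le\|x^n-p\|^2-2h_n\ip{v^n}{x^n-p}+Mh_n^2.\]
Sum this inequality and \eqref{avg} over bounded time intervals and pass to the limit. We get $\dot v=F(x)-v$ and, for $t<t'$,
\[\|x(t')-p\|^2-\|x(t)-p\|^2\le-2q\int_t^{t'}\ip v{x-p}.\]
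At each point of differentiability of $x$, the vector $\nu:=-\dot x-qv$ therefore satisfies $\ip\nu{x-p}\ge0$ for all $p\in C$. Taking $p=x(t\pm s)$ and letting $s\downarrow0$ gives $\ip\nu{\dot x}=0$.

\medskip\noindent\textbf{Step 3: every limiting trajectory satisfies $v=F(x)$.}
If $q=0$, then $\dot x=0$ almost everywhere, so $x$ is constant. The only solution of $\dot v=F(x)-v$ that is bounded on $\R$ is then $v=F(x)$.

Let $q>0$, and put
\[z:=x-\bar u,\qquad w:=q(v-g),\qquad f:=q(F(x)-g),\qquad\tilde\nu:=\nu+qg.\]
Then $\ip gz\ge0$, and almost everywhere
\[\dot z=-w-\tilde\nu,\qquad\dot w=f-w,\qquad\ip{\tilde\nu}z\ge0,\qquad\ip{\tilde\nu}{\dot z}=q\ip g{\dot z}.\]
Set $A:=q\eta+\frac12$, $p:=w-z/2$ and
\[V:=\|p\|^2+(q\eta+\tfrac14)\|z\|^2+q\ip gz\ge0.\]
As in \eqref{disc}, $\|f-Az\|^2\le(q^2\omega^2+\frac14)\|z\|^2$. Differentiating, we find
\begin{align*}
\dot V&=2\ip p{f-Az}-\|p\|^2-(q\eta+\tfrac14)\|z\|^2-2A\ip{\tilde\nu}z-\|\tilde\nu\|^2\\
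&\le-q(\eta-q\omega^2)\|z\|^2.
\end{align*}
Since $V$ is bounded, $\int_\R\|z\|^2<\infty$. Since $z$ is Lipschitz, $z(t)\to0$ as $t\to-\infty$. The same then holds for $w(t)=\int_{-\infty}^te^{s-t}f(s)\,ds$, and hence for $V(t)$. But $V$ is nonnegative and nonincreasing, so $V\equiv0$. Thus $x\equiv\bar u$ and $v\equiv g=F(x)$.

Evaluating at $t=0$ shows that every subsequence of $\{e^n\}$ has a further subsequence tending to $0$. This proves (i).

\medskip
(ii) Identify $\R^2$ with $\CC$. Let $F(x)=\zeta x$ with $\zeta=\eta-i\omega$, and let $x^1=1$. Then $\bar u=0$, and $x^{n+1}=\chi_ny^n$ with $\chi_n\in(0,1]$. The numbers $I_n:=\im(\overline{x^n}d^n)$ satisfy
\[I_1=\omega,\qquad I_{n+1}=\omega|x^{n+1}|^2+\varphi_{n+1}\chi_nI_n,\]
so they are positive. The sequence $w^n:=\gamma_nd^n/\eps_n$ is bounded, by Lemma \ref{filter}.

Suppose that $x^n\to0$. Then the projection is eventually inactive, and regularity gives
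\[x^{n+1}=x^n+\eps_nw^n,\qquad w^{n+1}=w^n-\eps_n(w^n+q\zeta x^n)+o(\eps_n)(|x^n|+|w^n|).\]
Write $\frac14-q\zeta=(X+iY)^2$ with real $X,Y>0$. Then
\[X^2-\frac{q^2\omega^2}{4X^2}=\frac14-q\eta>\frac14-q^2\omega^2,\]
so $X>\frac12$. Let $\alpha_\pm:=-\frac12\pm(X+iY)$ be the roots of $\alpha^2+\alpha+q\zeta$, and put $Z_n:=w^n-\alpha_-x^n$. Since $I_n>0$, we have $\im(\overline{x^n}Z_n)>Y|x^n|^2$. Hence $Z_n\ne0$ and $|x^n|+|w^n|\le M|Z_n|$. It follows that
\[Z_{n+1}=\big(1+\eps_n\alpha_++o(\eps_n)\big)Z_n.\]
As $\re\alpha_+>0$ and $\sum\eps_n=\infty$, we get $|Z_n|\to\infty$. This contradicts the boundedness of $\{x^n\}$ and $\{w^n\}$.
\end{proof}

\begin{remark}
For the functional constraints above and the parameters \eqref{power}, Theorem \ref{finite} gives convergence whenever $2a<b\le1+a$. Every $a<1$ is thus admissible with a suitable $b$. For general cutters and $\eta<\kappa$, Section 4 shows that $a\le\frac12$ is necessary.
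\end{remark}

\section{Conclusion}

ESCoM-CGD converges strongly without a boundedness hypothesis and without vanishing momentum. For regular monotone parameters and a constant relaxation $\lambda$, the threshold for $\mu\beta_n/(1-\varphi_n)^3$ is exactly $(1-\lambda/2)\Theta$. For bounded iterates in finite dimension, the relevant ratio is $\mu\beta_n/(1-\varphi_n)^2$, and the best constant valid for all relaxations is $\eta/(\kappa^2-\eta^2)$.

We have not decided what happens exactly at either threshold, nor found the best constant for nonmonotone parameters. Our results describe when the method converges and make no claim that large momentum makes it faster.

\end{document}
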